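# Pure Learning Equilibria in Repeated Congestion Games with Anonymous Monitoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tennenholtz and Zohar proved that repeated symmetric congestion games with unknown costs have a socially optimal Learning Equilibrium in pure strategies, provided that every player sees all actions and the cost of each resource he uses. They conjectured that seeing the total cost of one's bundle, instead of its breakdown, is enough. We prove this conjecture and show that the actions need not be seen either: it suffices to observe one's total cost and the number of users of each resource. With $n$ players, $m$ resources and bundle costs in a unit interval, a single pure strategy profile is, for every horizon $T$, a $(3n^3m/T)$-Learning Equilibrium in which each player's cost is within the same error of an equal share of the optimum. For fixed $n$ this rate is optimal. We also determine what happens when players observe congestion only on their own resources. A socially optimal equilibrium then still exists in mixed strategies, but there may be no pure equilibrium at all.

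**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Economics

**Keywords:** Learning Equilibrium, Congestion Games, Repeated Games, Anonymous Monitoring

## 1. INTRODUCTION

Congestion games describe agents who share resources whose costs depend on their use. Such agents often know little about their environment. A commuter knows how long the trip took and may see traffic counts for the city. He typically knows neither the delay functions of the roads nor the route taken by any particular driver.

When the interaction is repeated, the agents can learn. A *Learning Equilibrium* [5] is a profile of learning algorithms from which no agent wishes to deviate, whatever the true costs are, and even if he knows them. The main theorem of Tennenholtz and Zohar [14, Theorem 4.1] gives such an equilibrium for every symmetric congestion game. It is pure and socially optimal, and it assumes that players see all actions and the cost of each resource they use.

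Both assumptions serve the punishment of a deviator. The other players identify him, estimate each unknown resource cost optimistically, and tell each other what they discover. When only total costs are visible, these estimates are unavailable. For that case [14] obtains an equilibrium in mixed strategies and conjectures that a pure one exists.

Our main result proves the conjecture under still weaker monitoring. We give a deterministic punishment that uses no cost observations, no communication, and no knowledge of who deviated. The players record the congestion patterns that the deviator creates and later reproduce them, taking turns in all roles. Carathéodory's theorem keeps the backlog bounded, so the deviator's *total* gain is polynomial in $n$ and $m$ and independent of the length of the game.

The table summarizes the results. All equilibria in it are asymptotically socially optimal.

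| A player observes | Known from [14] | This paper |
|---|---|---|
| all actions; own cost per resource | pure, no rate stated | pure, $\epsilon=O(n^3m/T)$ |
| all actions; own total cost | mixed; pure conjectured | pure, $\epsilon=O(n^3m/T)$ |
| all loads; own total cost | — | pure, $\epsilon=O(n^3m/T)$ |
| loads or users of own resources; own total cost | — | mixed exists; pure may not |

### 1.1 Structure of the Paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the main theorem and a lower bound on its rate. Section 5 shows that pure equilibria can fail to exist when congestion is observed only locally. Section 6 shows that randomization restores existence in that setting.

## 2. RELATED WORK

Learning Equilibrium was introduced by Brafman and Tennenholtz [5], who later treated symmetric games in which actions, but not the opponents' payoffs, are observed [6]. Ashlagi, Monderer and Tennenholtz [1] proved existence for monotone resource selection games with observed actions. The closest work is [14]. We take from it the division of play into learning, optimal play and punishment, and the rotation of roles that equalizes costs. Our punishments are different.

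Imitating an opponent without seeing payoffs is a known idea for two players. Feldman, Kalai and Tennenholtz [11] give a randomized copycat strategy for symmetric two-player games. Duersch, Oechssler and Schipper [9] show by a telescoping argument that tit-for-tat can be beaten by at most a constant in symmetric two-player potential games. The two-player case of the conjecture follows readily from their result. They leave extensions to more players open, and Lemma 4.3 can be read as such an extension for congestion games. Using linear dependence to keep few fractional quantities outstanding is a classical device in vector balancing; see Bárány and Grinberg [3]. Section 6 uses the importance-weighted estimator of the bandit literature [2].

Scarsini and Tomala [13] sustain efficient outcomes in repeated congestion games with imperfect monitoring when the cost functions are known. Boursier and Perchet [4] construct algorithms that resist selfish deviations in multi-player bandits, where each player selects a single arm. Work on bandit learning in general congestion games, such as [7, 8], seeks convergence to an equilibrium of the one-shot game. It requires neither social optimality nor that the algorithms be in equilibrium.

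## 3. PRELIMINARIES

**DEFINITION 3.1.** *A symmetric congestion game has $n\ge2$ players, a set $\mathcal R$ of $m\geq 1$ resources, a common nonempty set $\Sigma\subseteq2^{\mathcal R}$ of bundles, and cost functions $c_r:\{1,\dots,n\}\to\mathbb R$. In a profile $\sigma\in\Sigma^n$, the* load *$k_r(\sigma)$ is the number of players whose bundle contains $r$, and player $i$ pays*
$$Cost_i(\sigma)=\sum_{r\in\sigma_i}c_r(k_r(\sigma)).$$

As in [14], costs need not be monotone or positive. Write
$$SC(\sigma)=\sum_i Cost_i(\sigma),\qquad OPT=\min_\sigma SC(\sigma),$$
$$\Delta=\max_{i,\sigma}Cost_i(\sigma)-\min_{i,\sigma}Cost_i(\sigma).$$
Every cost that a player can pay is within $\Delta$ of $OPT/n$.

Rosenthal's potential [12] is $\Phi(\sigma)=\sum_r\sum_{j=1}^{k_r(\sigma)}c_r(j)$. If $\sigma$ and $\tau$ differ only in the bundle of player $i$, then
$$Cost_i(\sigma)-Cost_i(\tau)=\Phi(\sigma)-\Phi(\tau).\tag{1}$$
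Changing one bundle at a time gives
$$\max\Phi-\min\Phi\le n\Delta.\tag{2}$$

Encode the loads by a vector $\psi(\sigma)\in\{0,1\}^{\mathcal R\times\{1,\dots,n\}}$ whose $(r,k)$ entry is 1 exactly when $k_r(\sigma)=k$. Both $SC$ and $\Phi$ are linear functions of $\psi$:
$$SC(\sigma)=\sum_{r,k}k\,c_r(k)\,\psi_{r,k}(\sigma),\qquad \Phi(\sigma)=\sum_{r,k}\Big(\sum_{j\le k}c_r(j)\Big)\psi_{r,k}(\sigma).\tag{3}$$
Let $d\le nm$ be the dimension of the affine hull of $\{\psi(\sigma):\sigma\in\Sigma^n\}$. Neither $\psi$ nor $d$ depends on the costs.

### 3.1 Repeated Games and Learning Equilibria

The game is played for $T$ rounds. The players know $n$, $\mathcal R$, $\Sigma$ and their own indices. They do not know the *state* $c=(c_r)_r$, which is a fixed member of a set $\mathcal S$. A pure strategy maps a player's past observations to a bundle. A mixed strategy may also use private randomness. We write $Cost_i^T(s)$ for the expected average cost of player $i$ under the strategy profile $s$. We count rounds and place no restriction on computation.

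**DEFINITION 3.2.** *After each round, a player observes his own total cost. In addition, he observes:*

- *under* perfect monitoring, *all actions and the cost of each resource he used;*
- *under* non-detailed monitoring, *all actions;*
- *under* anonymous monitoring, *the load of every resource;*
- *under* local monitoring, *the load of every resource he used.*

The first two notions are those of [14]. Each notion reveals no more than the one before it.

**DEFINITION 3.3.** *A profile $s$ is an $\epsilon$-Learning Equilibrium if, in every state of $\mathcal S$, every player $i$ and strategy $s_i'$ satisfy*
$$Cost_i^T(s)\le Cost_i^T(s_i',s_{-i})+\epsilon.$$

Players who follow $s$ are called *honest*. Our positive results allow the deviator to know the state and the entire past. They therefore remain valid under any more informative monitoring.

## 4. A PURE LEARNING EQUILIBRIUM WITH ANONYMOUS MONITORING

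**THEOREM 4.1.** *For every $n$, $\mathcal R$ and $\Sigma$ there is a pure strategy profile $s$ under anonymous monitoring such that, for every state, horizon $T$, player $i$ and deviation $s_i'$,*
$$Cost_i^T(s)\le\frac{OPT}{n}+\frac{n(d+2)\Delta}{T},\tag{4}$$
$$Cost_i^T(s_i',s_{-i})\ge\frac{OPT}{n}-\frac{\big(n^2(d+1)+2n\big)\Delta}{T}.\tag{5}$$
*In particular, if $\Delta\le D$ in all states, then $s$ is an $\epsilon$-Learning Equilibrium with $\epsilon=3n^3mD/T$, and each player's cost is at most $OPT/n+\epsilon$.*

The profile does not depend on $T$ or on any bound on the costs. The theorem implies Theorems 4.1 and 6.1 of [14], as well as the conjecture in Section 6 of that paper.

We first describe the strategy. Time is divided into blocks of $n$ rounds. To *play a block on* a profile $\tau$ means that in round $t$ of the block, player $i$ selects $\tau_{i+t}$, with indices modulo $n$. Each player takes every role once, and the prescribed loads are those of $\tau$ throughout. All choices below are made by deterministic rules agreed in advance.

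**1. Cooperative learning.** Fix profiles $\beta^0,\dots,\beta^d$ whose images under $\psi$ are affinely independent. Play one block on each.

If everyone complies, each player's costs in block $h$ add up to $SC(\beta^h)$. For any profile $\sigma$, we can write $\psi(\sigma)=\sum_h\lambda_h\psi(\beta^h)$ with coefficients that do not depend on the state. By (3), $SC(\sigma)=\sum_h\lambda_hSC(\beta^h)$. Thus every player learns the whole function $SC$.

**2. Playing optimally.** Repeatedly play blocks on the first profile, in a fixed order, that minimizes $SC$.

If the observed loads differ from the prescribed ones during a block of either phase, the players finish that block and move permanently to the third phase.

**3. Replay.** The players keep a *ledger*, which is a function $w:\Sigma^n\to\mathbb R_{\ge0}$ of total weight $d+1$. For a function $f$ on profiles, write $f(w)=\sum_\sigma w(\sigma)f(\sigma)$. Initially all the weight is on $\beta^0$. The following steps are repeated.

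- (a) Replace $w$ by a ledger that has the same value of $\psi(w)$ and is supported on at most $d+1$ profiles.
- (b) Choose a profile $\tau$ with $w(\tau)\ge1$. Subtract 1 from $w(\tau)$ and play a block on $\tau$.
- (c) For each round of that block, add weight $1/n$ to the first profile that has the loads observed in that round.

Step (a) is possible by Carathéodory's theorem: a point in the convex hull of a set of affine dimension $d$ is a convex combination of at most $d+1$ points of the set. We apply it to $\psi(w)/(d+1)$. Step (b) is then possible because weight $d+1$ is spread over at most $d+1$ profiles. Step (c) restores the total weight. The ledger depends only on public observations, so all honest players hold the same one.

The analysis rests on two lemmas. The first says that a deviator's cost over a block is determined by the state and the loads, regardless of who he is.

**LEMMA 4.2.** *Suppose all players except possibly $i$ play a block on $\tau$, and the realized profiles are $\sigma^1,\dots,\sigma^n$. Then*
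$$\sum_{t=1}^nCost_i(\sigma^t)=SC(\tau)+\sum_{t=1}^n\big(\Phi(\sigma^t)-\Phi(\tau)\big).$$

PROOF. Let $\tau^t$ be the rotation of $\tau$ prescribed in round $t$. It agrees with $\sigma^t$ outside coordinate $i$, and $\Phi(\tau^t)=\Phi(\tau)$. By (1),
$$Cost_i(\sigma^t)=Cost_i(\tau^t)+\Phi(\sigma^t)-\Phi(\tau).$$
Sum over $t$. Since $i$ takes each role once, $\sum_tCost_i(\tau^t)=SC(\tau)$. □

A deviator can therefore pay less than $OPT$ in a block only by lowering the potential. Whatever he gains in this way is deducted from the potential of the ledger. The honest players do not know that quantity, but it is confined to a bounded interval.

**LEMMA 4.3.** *Suppose all players except possibly $i$ follow the replay phase for $B$ blocks, on profiles $\tau^{(1)},\dots,\tau^{(B)}$. Let $P$ be the total cost of player $i$ in these blocks. Then*
$$\Big|P-\sum_{b=1}^BSC(\tau^{(b)})\Big|\le n^2(d+1)\Delta.$$
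*In particular, $P\ge B\cdot OPT-n^2(d+1)\Delta$.*

PROOF. Let $w_0$ be the initial ledger and $w_b$ the ledger after block $b$. By (3), step (a) preserves $\Phi(w)$ in every state. The profiles credited in step (c) have the same loads, and hence the same potentials, as the realized profiles $\sigma^1,\dots,\sigma^n$ of the block. Thus
$$\Phi(w_b)-\Phi(w_{b-1})=\frac1n\sum_{t=1}^n\Phi(\sigma^t)-\Phi(\tau^{(b)}).$$
By Lemma 4.2, player $i$ pays exactly $SC(\tau^{(b)})+n\big(\Phi(w_b)-\Phi(w_{b-1})\big)$ in block $b$. Summing over blocks,
$$P=\sum_{b=1}^BSC(\tau^{(b)})+n\big(\Phi(w_B)-\Phi(w_0)\big).$$
Every ledger is nonnegative with total weight $d+1$, so its potential lies between $(d+1)\min\Phi$ and $(d+1)\max\Phi$. By (2), $|\Phi(w_B)-\Phi(w_0)|\le(d+1)n\Delta$. □

PROOF OF THEOREM 4.1. If all players are honest, each pays exactly $OPT$ in every complete block of the second phase. At most $n(d+1)+n$ rounds lie outside these blocks, and each of them costs at most $OPT/n+\Delta$. This proves (4).

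Now let player $i$ deviate, and fix any realization of his choices. Since the others are honest, the loads in a round equal the prescribed loads only if $i$ selects his prescribed bundle. Hence all blocks preceding the one that triggers the replay phase are played exactly as prescribed. In particular, if the second phase is reached, the honest players agree on the optimal profile. Each of these blocks costs $i$ the social cost of some profile, which is at least $OPT$. The same holds for all complete blocks if replay is never triggered.

By Lemma 4.3, the complete replay blocks cost him at least $OPT$ each, up to a total shortfall of $n^2(d+1)\Delta$. There remain the triggering block and a final incomplete block. They contain at most $2n$ rounds, each costing at least $OPT/n-\Delta$. This proves (5) for every realization, and therefore in expectation.

Finally, $d\le nm$ and $n\ge2$ give
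$$n(d+2)+n^2(d+1)+2n\le n^3m+n^2m+n^2+4n\le3n^3m.\qquad\square$$

Because one profile serves all horizons, it is an exact Learning Equilibrium of the infinitely repeated game with limiting average costs. For this conclusion no uniform bound on $\Delta$ is needed.

For a fixed number of players, the rate $m/T$ cannot be improved, even with randomization and perfect monitoring. We do not determine the optimal dependence on $n$.

**THEOREM 4.4.** *For $m\ge2n$ and $T\ge m$ there is a symmetric congestion game with $m$ resources, and with $\Delta=1$ in every state, in which every $\epsilon$-Learning Equilibrium under perfect monitoring has $\epsilon\ge m/(8nT)$.*

PROOF. The bundles are the single resources. In state $r$, resource $r$ costs 0 and all others cost 1, at every load. Let $t=\lfloor m/(2n)\rfloor\ge m/(4n)$.

Run the given strategies for $t$ rounds, reporting every cost as 1. At most $m/2$ resources are used, so some resource $r$ stays unused with probability at least $1/2$. In state $r$, play coincides with this run until $r$ is first used. Each player's expected total cost in that state is thus at least $t/2\ge m/(8n)$. Always selecting $r$ would cost him 0. □

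## 5. PURE STRATEGIES WITH LOCAL MONITORING

Theorem 5.1 of [14] gives a pure equilibrium when a player sees the users and the cost of each of his own resources. Our Theorem 4.1 dispenses with itemized costs but uses the loads of all resources. The two relaxations cannot be combined, even if efficiency is given up.

**THEOREM 5.1.** *For every $n\ge2$ there is a symmetric congestion game, with finitely many states and resource costs in $\{-1,0,1\}$, that has no pure $\epsilon$-Learning Equilibrium under local monitoring for any $T$ and any $\epsilon<1/4$. This remains true if each player also sees who uses each of his resources.*

PROOF. Take a finite tournament on a vertex set $V$ in which, for every set of at most $n-1$ vertices, some vertex beats all of them. Such tournaments exist, as shown by Erdős [10]: a random tournament on $v$ vertices fails with probability at most $\binom v{n-1}(1-2^{1-n})^{v-n+1}$, which tends to 0.

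For each $a\in V$ create a group of resources $R_a=\{z_a,x_{a,1},\dots,x_{a,2n}\}$. The bundles are
$$X(a,b)=\{x_{a,b}\}\cup\bigcup_{a':\ a\text{ beats }a'}R_{a'}\qquad(a\in V,\ 1\le b\le2n).$$
A player who selects $X(a,b)$ has *type* $a$ and *head* $x_{a,b}$. A state is a function $\theta:V\to\{1,\dots,2n\}$. In that state,
$$c_{z_a}(1)=1,\qquad c_{x_{a,\theta(a)}}(1)=-1\qquad(a\in V),$$
and all other values of all cost functions are 0. Call the bundles $X(a,\theta(a))$ *special*.

In a given profile, let $D_a$ be the number of players whose type beats $a$, and let $S_a$ be the number who select $X(a,\theta(a))$. The loads of $z_a$ and $x_{a,\theta(a)}$ are $D_a$ and $D_a+S_a$. The cost of a player of type $a$ therefore consists of the following terms.

- His head costs $-1$ if his bundle is special, $S_a=1$ and $D_a=0$. Otherwise it costs 0.
- For each $a'$ beaten by $a$, the group $R_{a'}$ costs him 1 in total if $D_{a'}=1$ and $S_{a'}\ge1$. Otherwise it costs him 0.

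At most one player has a head of cost $-1$. Indeed, two such players cannot have the same type $a$, since then $S_a\ge2$. They cannot have different types either, since one type would beat the other. Hence
$$SC(\sigma)\ge-1\quad\text{in every profile and state.}\tag{6}$$

Fix a pure profile $s$ and a player $i$. In a given state, $i$ can predict the others' bundles. Let $s_i^\theta$ be the following deviation: in each round, find the first vertex $a^*$ that beats the types of all other players, and select $X(a^*,\theta(a^*))$.

**CLAIM 5.2.** *When $(s_i^\theta,s_{-i})$ is played in state $\theta$, the sequence of bundles selected by the honest players does not depend on $\theta$.*

PROOF OF CLAIM. Suppose their observations before some round do not depend on $\theta$. Then neither do their bundles in that round, nor $a^*$.

Consider an honest player of type $a$. His head costs 0, because $a^*$ beats $a$. Suppose $a$ beats $a'$ and $S_{a'}\ge1$. Then $a'\ne a^*$, so $a'$ is the type of an honest player. Hence $a^*$ also beats $a'$, and $D_{a'}\ge2$. His total cost is therefore 0.

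The deviator's bundle depends on $\theta$ only through its head. No honest player uses that head, because no honest type equals or beats $a^*$. So the sets of users seen by honest players do not depend on $\theta$ either. The claim follows by induction. □

In each round, the deviator's head costs $-1$. The rest of his bundle costs at most the number of honest players on special bundles. Draw $\theta$ uniformly. By the claim, each honest player is on a special bundle with probability $1/(2n)$ in each round. Hence
$$\mathbb E_\theta\,Cost_i^T(s_i^\theta,s_{-i})\le-1+\frac{n-1}{2n}.$$
If $s$ is an $\epsilon$-Learning Equilibrium, summing over $i$ and using (6) gives
$$-1\le\mathbb E_\theta\sum_iCost_i^T(s)\le-n+\frac{n-1}{2}+n\epsilon.$$
Thus $\epsilon\ge(n-1)/(2n)\ge1/4$. □

## 6. MIXED STRATEGIES WITH LOCAL MONITORING

The deviator above stays hidden by predicting the other players. Private randomization removes this obstacle in every symmetric congestion game. We have not tried to optimize the rate.

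**THEOREM 6.1.** *Suppose $|c_r(k)|\le1$ in all states, and let $T\ge n^5m$. Under local monitoring there is an $\epsilon$-Learning Equilibrium in mixed strategies, with $\epsilon=27nm(m/T)^{1/5}$, in which each player's cost is at most $OPT/n+\epsilon$.*

We may assume that $|\Sigma|\ge2$ and that every resource belongs to some bundle. Fix bundles $A,B$ and a resource $r_0\in A\setminus B$. Put
$$\gamma=(m/T)^{1/5}\le1/n,\qquad \ell=\lceil m/\gamma^3\rceil.$$

Identify bundles with their indicator vectors. Let $Q\subseteq[0,1]^m$ be their convex hull, and let $\Pi$ be the Euclidean projection onto $Q$. To *play* $p\in Q$ means to draw a fresh random bundle with mean $p$. Choose for each resource a bundle containing it, and let $u\in Q$ be the average of these $m$ bundles. Then $u_r\ge1/m$ for all $r$.

The strategy has three components.

**1. Cooperation.** Until imitation starts, every $\lceil\sqrt T\rceil$-th round is a *check round*. In the other rounds the players follow the first two phases of Section 4. A player who sees an unscheduled load in one of those rounds becomes *alarmed*, and selects $B$ up to and including the next check round.

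**2. Checking.** In a check round, players who are not alarmed select $A$. After this round, a player starts imitation if he is alarmed or saw a load below $n$ on $r_0$.

**3. Imitation.** The remaining rounds are divided into epochs of length $\ell$. Player $i$ holds a point $p_i\in Q$, initially $u$. Throughout an epoch he plays $\tilde p_i=(1-\gamma)p_i+\gamma u$. At its end he estimates the average bundle of all players by the vector $h_i$ with entries
$$h_{i,r}=\frac1n\left(\tilde p_{i,r}+\frac1\ell\sum_{t\text{ in the epoch}}\frac{\mathbf 1[r\in\sigma_i^t]\,\big(k_r(\sigma^t)-1\big)}{\tilde p_{i,r}}\right).$$
He then replaces $p_i$ by $(1-\gamma)p_i+\gamma\,\Pi(h_i)$.

The idea is that the honest players stay close to one another and drift toward the deviator's behavior. If his behavior is cheaper than theirs, the drift lowers the expected potential, which cannot continue for long.

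Let $C(q\mid p_1,\dots,p_{n-1})$ be the expected cost of playing $q$ when the others independently play $p_1,\dots,p_{n-1}$. Write $C(q\mid p)$ if they all play $p$. Let $F(p)$ be the expected potential when all $n$ players independently play $p$. These quantities depend only on the stated means, because each load is a sum of independent Bernoulli variables. They have the following properties.

- $C$ is linear in $q$, $|C|\le m$, and $|F|\le nm$.
- $C(p\mid p)\ge OPT/n$, since $nC(p\mid p)$ is an expected social cost.
- In the $\ell_1$ norm, $C$ is 2-Lipschitz in each $p_j$, and $F$ is $n$-Lipschitz. To see this, couple the Bernoulli variables of each resource separately. Changing a load by one changes the cost of the resource by at most 2 and its term in $\Phi$ by at most 1.

**LEMMA 6.2.** *For all $p,q\in Q$,*
$$F\Big(p+\frac\gamma n(q-p)\Big)-F(p)\le\gamma\Big(C(q\mid p)-\frac{OPT}n\Big)+2m\gamma^2.$$

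PROOF. Let $f(j)$ be the expected potential when $j$ players play $q$ and the rest play $p$. By (1), we have $f(1)-f(0)=C(q\mid p)-C(p\mid p)$ and $|f(j+1)-f(j)|\le2m$. Each increment thus exceeds the first by at most $4m$, which gives
$$f(j)\le f(0)+j\big(f(1)-f(0)\big)+2m\,j(j-1).$$
The left side of the lemma equals $\mathbb Ef(J)-f(0)$, where $J$ is binomial with parameters $n$ and $\gamma/n$. Now use $\mathbb EJ=\gamma$, $\mathbb E[J(J-1)]\le\gamma^2$ and $C(p\mid p)\ge OPT/n$. □

**LEMMA 6.3.** *Suppose $n-1$ players start imitation together and follow it for $T'\le T$ rounds. The expected total cost of the remaining player in these rounds is at least $T'\cdot OPT/n-19nm\gamma T$.*

PROOF. Let the remaining player be $n$. In a given complete epoch, let $q\in Q$ be the average of his realized bundles, and put
$$\bar p=\frac1{n-1}\sum_{i<n}p_i,\qquad g=\frac{(n-1)\bar p+q}{n}\in Q,\qquad e_i=\Pi(h_i)-g.$$

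*Estimation.* Let $\tilde g=(\sum_{j<n}\tilde p_j+q)/n$. Then $h_{i,r}-\tilde g_r$ is the average over the epoch of
$$\frac1n\left(\frac{\mathbf 1[r\in\sigma_i^t]\,(k_r(\sigma^t)-1)}{\tilde p_{i,r}}-\sum_{j<n,\ j\ne i}\tilde p_{j,r}-\mathbf 1[r\in\sigma_n^t]\right).$$
Conditional on the past and on $\sigma_n^t$, the honest players' draws are independent. This term therefore has conditional mean 0 and conditional variance at most $1/\tilde p_{i,r}\le m/\gamma$. Terms from different rounds are uncorrelated, so
$$\mathbb E\|h_i-\tilde g\|_2^2\le\frac{m^2}{\gamma\ell}\le m\gamma^2.$$
Also $\|\tilde g-g\|_2\le\gamma\sqrt m$. Projection onto $Q$ does not increase the distance to $g$, and hence
$$\mathbb E\|e_i\|_1\le\sqrt m\;\mathbb E\|h_i-g\|_2\le2m\gamma.\tag{7}$$

*Agreement.* An update replaces $p_i-p_j$ by $(1-\gamma)(p_i-p_j)+\gamma(e_i-e_j)$. The points are initially equal, so (7) and induction give $\mathbb E\|p_i-p_j\|_1\le4m\gamma$ in every epoch. It follows that $\mathbb E\|\tilde p_i-\bar p\|_1\le5m\gamma$. The deviator's expected average cost in the epoch is therefore
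$$\mathbb E\,C(q\mid\tilde p_1,\dots,\tilde p_{n-1})\ge\mathbb E\,C(q\mid\bar p)-10nm\gamma.\tag{8}$$

*Drift.* The next value of $\bar p$ is
$$\bar p'=\bar p+\frac\gamma n(q-\bar p)+\frac{\gamma}{n-1}\sum_{i<n}e_i.$$
By Lemma 6.2, inequality (7) and the Lipschitz bound on $F$,
$$\mathbb E\big[F(\bar p')-F(\bar p)\big]\le\gamma\Big(\mathbb E\,C(q\mid\bar p)-\frac{OPT}n\Big)+3nm\gamma^2.$$
Together with (8), this shows that his expected average cost in the epoch is at least
$$\frac{OPT}n+\frac{\mathbb E[F(\bar p')-F(\bar p)]}\gamma-13nm\gamma.$$

Multiply by $\ell$ and sum over the complete epochs. The $F$ terms telescope to at least $-2nm\ell/\gamma$. A final incomplete epoch adds a shortfall of at most $2m\ell\le nm\ell/\gamma$. Since $\ell/\gamma\le2m/\gamma^4=2\gamma T$, the total shortfall is at most $13nm\gamma T+6nm\gamma T$. □

PROOF OF THEOREM 6.1. Suppose at most one player deviates. If some honest player is alarmed in a check round, the load on $r_0$ is below $n$, and all honest players start imitation. If none is alarmed, they all select $A$, see the same load on $r_0$, and make the same decision. So the honest players always start imitation together.

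Until the first alarm or the start of imitation, honest players see the scheduled loads in all cooperation rounds, and so pay their scheduled costs. If they complete the learning phase in this period, they learn $SC$ correctly and choose the same optimal profile. In a round of optimal play during this period, the scheduled social cost is $OPT$ and the realized social cost is at least $OPT$. The deviator thus pays at least his scheduled cost. A complete block of such rounds costs him at least $OPT$.

We count the rounds that belong neither to these complete blocks nor to imitation. There are at most $n(d+1)$ learning rounds, $n$ rounds of an incomplete block, $\sqrt T$ check rounds, and $\sqrt T$ rounds from the first alarm to the next check. Their number is at most
$$n(nm+2)+2\sqrt T\le2n^2m+2\sqrt T\le4\gamma T,$$
because $n^2m=n^2\gamma^5T\le\gamma T$ and $\sqrt T\le\gamma T$. The cost in each of them is within $2m$ of $OPT/n$, so together they contribute an error of at most $4nm\gamma T$.

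Apply Lemma 6.3 conditionally on the history at the start of imitation. The deviator's expected average cost is at least $OPT/n-23nm\gamma$. If nobody deviates, imitation never starts, and the same count bounds each player's average cost by $OPT/n+4nm\gamma$. The two bounds differ by $27nm\gamma=\epsilon$. □
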